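\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sub}[1]{\langle #1\rangle}

\begin{document}

\title{On the Minimum Message Size of Capacity-Achieving Private Information Retrieval from Uncoded Storage Constrained Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits a message must have for zero-error private information retrieval (PIR) from $N$ uncoded storage constrained databases (DBs) to meet capacity. Our lower bounds allow nonlinear answers, coding across sub-messages, and a different placement for each of the $K$ messages. Let $t\geq 2$ be the total normalized storage. For homogeneous storage, integer $t$ and $K\geq3$, we prove that the minimum message size is exactly $(t-1)N/\gcd(N,t)$. This value was known to be optimal only among linear schemes that retrieve each sub-message separately. For heterogeneous rational storage and $K\geq3$, we show that an integer filling problem gives the minimum for linear schemes, and for all schemes once $K$ exceeds a logarithmic threshold. For integer $t$ and such $K$, the minimum is $\nu(t-1)$, where $\nu$ is the least common denominator of the storage fractions. The proofs extract a full storage scheme for each sub-message from an arbitrary optimal scheme, and show that its answers must be uniformly distributed. For $K=2$ and integer $t$, we give a new scheme that codes across sub-messages and saves a factor of up to $t-1$. Its message size is minimum for odd $\nu$, and within a factor of two otherwise. Finally, exactly meeting the capacity of decentralized placement at a fixed rational storage fraction takes a constant number of sub-messages, but $\exp\big((1+o(1))\min\{N,K\ln N\}\big)$ bits per message as $N,K\to\infty$.
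\end{abstract}

\section{Introduction}
\label{sec:intro}

In private information retrieval (PIR), which goes back to Chor \textit{et al.} \cite{chor}, a user fetches one of $K$ messages from $N$ non-colluding databases (DBs) and hides its choice from each of them. The rate of a scheme is the message size $L$ divided by the download cost $D$. For full storage PIR (FS-PIR), where every DB holds every message, Sun and Jafar \cite{sj} showed that the best rate is $1/d_K(N)$, where
\begin{equation}
d_K(s)\triangleq 1+\frac1s+\cdots+\frac1{s^{K-1}}.
\end{equation}
Their scheme has $L=N^K$. This was lowered to $N^{K-1}$ in \cite{sjlength}, which is optimal when the worst-case download is charged, and to $N-1$ by Tian \textit{et al.} \cite{tsc} when the expected download is charged. The value $N-1$ was proved optimal in \cite{tsc} for uniformly decomposable codes, a class that contains the linear codes. Related bounds are known for linear codes with MDS coded storage \cite{zhou} and for uniformly decomposable codes with colluding DBs \cite{dornadula}.

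In storage constrained PIR (SC-PIR) \cite{tandon}, DB$_n$ keeps only a fraction $\mu[n]$ of the library. Let $t=\sum_n\mu[n]$. For uncoded storage, the least value of $D/L$ is $d_K(t)$ at integer $t$ and is linear between consecutive integers. This was proved by Attia \textit{et al.} \cite{attia} for homogeneous storage and by Banawan \textit{et al.} \cite{banawan} for heterogeneous storage. Wei \textit{et al.} \cite{wei} found the capacity when the DBs choose their contents independently at random. The general placements in these works use exponentially many sub-messages.

Woolsey \textit{et al.} \cite{wcj} showed that $N$ sub-messages suffice for integer $t$. Their architecture solves a \emph{filling problem} to place each sub-message at $t$ DBs, and then runs a separate FS-PIR scheme on each sub-message. They left two questions open. What is the minimum message size for given homogeneous or heterogeneous SC-PIR parameters? What can random placement achieve with finitely many sub-messages? The closest later work is by Zhu \textit{et al.} \cite{zhu}, for homogeneous storage and integer $t$. They achieved $L=(t-1)N/\gcd(N,t)$ and proved this optimal among linear schemes that follow the architecture of \cite{wcj}. For general linear schemes in which all messages are placed alike, their lower bound is $t-1$ packets per sub-message. It leaves open whether other schemes, linear or not, can use far fewer bits.

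In this paper, we address both questions of \cite{wcj} for zero-error schemes with arbitrary uncoded placement and arbitrary answer functions. As in \cite{tsc,zhu}, we start from the equality conditions of the capacity converse. Two further steps are needed. First, we show that when $K\geq3$, any optimal scheme yields an optimal FS-PIR scheme for each sub-message, at the price of one message. Second, the extracted answers are known only through their entropies, which need not be integers. We use a variance argument to prove that these answers are uniform, and this turns the entropy identities into divisibility conditions.

\paragraph*{Contributions} We assume rational storage fractions with least common denominator $\nu$, and in items 2)--4) we assume $t\geq2$.
\begin{enumerate}
\item For $N,K\geq2$, FS-PIR meets capacity with $L$ bits if and only if $L$ is a non-negative integer combination of $N-1$ and $N^{K-1}$.
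\item For homogeneous storage, integer $t$ and $K\geq3$, the minimum message size over all schemes is $(t-1)N/\gcd(N,t)$.
\item For heterogeneous storage and $K\geq3$, an integer filling problem gives the minimum for linear schemes, and for all schemes when $K$ is large enough. For integer $t$ and $K\geq3+\log_t\nu$, the minimum is $\nu(t-1)$. For integer $t$, a fixed size that is not a multiple of $\nu(t-1)$ cannot even approach capacity as $K\to\infty$.
\item For $K=2$ and integer $t$, we design a scheme outside the architecture of \cite{wcj}. Its message size is minimum for odd $\nu$, and at most twice the minimum for even $\nu$.
\item For decentralized placement at a fixed rational storage fraction, capacity is met with a constant number of sub-messages. However, the minimum size for meeting it exactly satisfies $\ln L=(1+o(1))\min\{N,K\ln N\}$ as $N,K\to\infty$.
\end{enumerate}

Section \ref{sec:problem} states the model, and Section \ref{sec:tight} derives the equality conditions. Section \ref{sec:fs} treats FS-PIR. Section \ref{sec:fill} reduces arbitrary SC-PIR schemes to a filling problem, which gives the message sizes of Section \ref{sec:min}. Sections \ref{sec:two} and \ref{sec:dec} treat two messages and decentralized placement. Section \ref{sec:disc} discusses the remaining cases, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

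\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, $\bar\theta=[K]\setminus\{\theta\}$, and $\sub T$ for the family of non-empty subsets of $T$. Entropies are in bits. For integers $s\geq2$ and $j\geq0$, let
\begin{equation}
\Gc_{s,j}\triangleq\{(s-1)x+s^jy:\ x,y\in\mathbb Z_{\geq0}\},
\end{equation}
and let $\Gc_{s,\infty}$ be the set of non-negative multiples of $s-1$. These sets shrink as $j$ grows. Since $s^j\equiv1\pmod{s-1}$, a non-negative integer $w$ satisfies
\begin{equation}
\label{eq:member}
w\in\Gc_{s,j}\iff w\geq s^j\cdot\big(w\bmod (s-1)\big).
\end{equation}

\section{Problem Formulation}
\label{sec:problem}

The messages $W_1,\ldots,W_K$, $K\geq2$, are independent and uniform on $\{0,1\}^L$. An uncoded \emph{placement} assigns a non-empty set of DBs to each bit. For $S\in\sub{[N]}$, the sub-message $W_{k,S}$ consists of the bits of $W_k$ that are stored exactly at $S$. Its length $w_{k,S}$ may depend on $k$. The contents $Z_n=(W_{k,S})_{k\in[K],S\ni n}$ of DB$_n$ have at most $\mu[n]KL$ bits, where $\mu[n]\in(0,1]$ is rational. We assume $t=\sum_n\mu[n]\geq2$, and let $\nu$ be the least positive integer such that every $\nu\mu[n]$ is an integer.

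To retrieve $W_\theta$, the user draws a query tuple $Q=(Q_1,\ldots,Q_N)$ from a finitely supported distribution that depends on $\theta$, independently of the messages. A \emph{tuple for $\theta$} is a value of $Q$ that has positive probability under this distribution. DB$_n$ returns $A_n=\varphi_n(Q_n,Z_n)$, and we write $A=(A_1,\ldots,A_N)$. Correctness means
\begin{equation}
H(W_\theta\mid A,Q)=0,
\end{equation}
and privacy means that the distribution of each $Q_n$ does not depend on $\theta$. In particular, a query that occurs in a tuple for one index also occurs in a tuple for every other index. A scheme is \emph{linear} if every $\varphi_n(q_n,\cdot)$ is linear over $\mathbb F_2$. The download cost is\footnote{The entropy cost is the one used in \cite{wcj}. We make explicit the conditioning on the query, which the user knows.}
\begin{equation}
\label{eq:cost}
D=\sum_{n=1}^NH(A_n\mid Q_n).
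\end{equation}
This is at most the expected number of downloaded bits under any prefix-free encoding of the answers. Our constructions meet their stated costs in expected number of bits. Hence all our message sizes are valid under either measure.

Let $\hat d_K$ be the piecewise linear interpolation of $d_K$ on the positive integers. A scheme \emph{meets capacity} if $D=L\hat d_K(t)$ \cite{attia,banawan}. A positive integer $L$ is \emph{feasible} if some placement and scheme with message size $L$ meet capacity. We write $L^*$ for the least feasible size, and $L^*_{\rm lin}$ for the least size that is feasible with a linear scheme.

\section{The Cost of a Placement and Tight Schemes}
\label{sec:tight}

In this section, we record what equality in the converse implies. For the sake of induction, Lemma \ref{lm:tight} allows $K=1$ and messages of unequal, possibly zero, lengths.

Let $\Kc\subseteq[K]$ be non-empty and let $\Fc\subseteq\sub{[N]}$. Let $Y(\Kc,\Fc)$ collect all $W_{k,S}$ with $k\notin\Kc$ or $S\notin\Fc$. If we \emph{freeze} $Y(\Kc,\Fc)$ to any value, the same queries and answer functions form a correct and private scheme for the $|\Kc|$ messages $(W_{k,S})_{S\in\Fc}$, $k\in\Kc$. We compare the average cost of these schemes with a benchmark:
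\begin{align}
D(\Kc,\Fc)&\triangleq\sum_{n}H\big(A_n\mid Q_n,Y(\Kc,\Fc)\big),\\
B(\Kc,\Fc)&\triangleq\sum_{S\in\Fc}d_{|\Kc|}(|S|)\,\frac1{|\Kc|}\sum_{k\in\Kc}w_{k,S}.
\end{align}
Let $\Delta(\Kc,\Fc)=D(\Kc,\Fc)-B(\Kc,\Fc)$ and $B=B([K],\sub{[N]})$. A scheme is \emph{tight} if $D=B$. For $K\geq2$ and $T\subseteq[N]$, we also write
\begin{equation}
Y_{\theta,T}\triangleq Y(\bar\theta,\sub T),\qquad p_\theta(T)\triangleq\sum_{S\in\sub T}\frac{B(\bar\theta,\{S\})}{|S|}.
\end{equation}
Note that $Y_{\theta,[N]}=W_\theta$. The inequality $D\geq B$ below is the converse of \cite{attia}. We need its remainder term and its equality conditions.

\begin{lemma}
\label{lm:tight}
Every scheme satisfies $D\geq B$. If $K\geq2$, then for every $T\subseteq[N]$,
\begin{equation}
\label{eq:stable}
D-B\geq\frac1{K\cdot N!}\sum_{\theta=1}^K\Delta(\bar\theta,\sub T).
\end{equation}
In a tight scheme, the following hold when any $W_\theta$ is retrieved, where (P2)--(P4) assume $K\geq2$ and hold for every $T\subseteq[N]$.
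\begin{enumerate}[label=(P\arabic*)]
\item $A_1,\ldots,A_N$ are independent given $Q$.
\item $\Delta(\bar\theta,\sub T)=0$.
\item $H(A\mid Q,Y_{\theta,T})=p_\theta(T)$.
\item $I(A;Z_n\mid A_n,Q,Y_{\theta,T})=0$ for all $n\in T$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:tight}. Applying $D\geq B$ to each frozen value shows that $\Delta(\Kc,\Fc)\geq0$, with equality if and only if every value of $Y(\Kc,\Fc)$ leaves a tight scheme. The next lemma is the usual convexity argument; see \cite{banawan} and \cite[Lemma 1]{zhu}.

\begin{lemma}
\label{lm:cap}
A scheme meets capacity if and only if it is tight, every DB is full, and every bit is stored at $\lfloor t\rfloor$ or $\lceil t\rceil$ DBs.
\end{lemma}

\begin{IEEEproof}
The ratio $B/L$ is the average of $d_K(c)$ over all $KL$ bits, where $c$ is the number of copies of the bit. The average of $c$ is at most $t$, with equality exactly when all DBs are full. For $K\geq2$, the sequence $d_K$ is strictly decreasing and has strictly increasing differences. Jensen's inequality gives $D\geq B\geq L\hat d_K(t)$, with equality throughout under exactly the stated conditions.
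\end{IEEEproof}

\section{Feasible Message Sizes of FS-PIR}
\label{sec:fs}

\subsection{An FS-PIR Example}

Let $N=K=3$. The schemes of \cite{tsc} and \cite{sjlength} have $2$ and $9$ bits, so concatenation gives every size except $1,3,5,7$. Suppose that a scheme meets capacity with $L=7$. For a fixed query tuple, let $r=H(A\mid W_\theta)$ be the amount of interference. Lemma \ref{lm:tight} shows that the three answers are independent and that each carries all of the interference. Thus $3r\leq7+r$, or $r\leq7/2$. The mean of $r$ is $D-L=28/9>3$. This is a contradiction if $r$ is an integer, as it is for linear schemes. The next theorem shows that $r$ is always an integer.

\subsection{General Result}

We state the result for any placement with constant replication, because this form is used later.

\begin{theorem}
\label{th:uniform}
Suppose that every message has $L$ bits, every bit is stored at exactly $t\geq2$ DBs, and the scheme is tight. Then the answer to each query of positive probability is uniformly distributed on its range, and $L\in\Gc_{t,K-1}$.
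\end{theorem}

The proof is in Appendix \ref{app:uniform}.

\begin{corollary}
\label{co:fs}
For FS-PIR with $N,K\geq2$, a positive integer $L$ is feasible if and only if $L\in\Gc_{N,K-1}$. Every feasible size is attained by a linear scheme.
\end{corollary}

\begin{IEEEproof}
Necessity is Theorem \ref{th:uniform} with $t=N$. There are binary linear schemes with expected download $Ld_K(N)$ for $L=N-1$ \cite{tsc} and for $L=N^{K-1}$ \cite{sjlength}. Run copies of them on disjoint blocks of bits, with independent queries.
\end{IEEEproof}

\section{Translating Arbitrary SC-PIR Schemes to a Filling Problem}
\label{sec:fill}

The architecture of \cite{wcj} builds an SC-PIR scheme from FS-PIR schemes. In this section, we go in the opposite direction.

\subsection{Necessary Conditions on the Sub-Messages}

Call a placement \emph{$j$-admissible} if, for every $S$ with $|S|\geq2$, the lengths $w_{1,S},\ldots,w_{K,S}$ have a common value $w_S\in\Gc_{|S|,j}$.

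\begin{theorem}
\label{th:sep}
Let $K\geq3$ and fix any uncoded placement.
\begin{enumerate}[(a)]
\item If it has a tight scheme, linear or not, then it is $(K-2)$-admissible.
\item It has a tight linear scheme if and only if it is $(K-1)$-admissible.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sep}. To isolate a set $S$, we freeze one message and all bits stored at some DB outside $S$. The answers may still involve sub-messages stored at proper subsets of $S$. We remove these by replacing each answer with the posterior distribution that it induces on the sub-messages stored exactly at $S$. The result is a tight FS-PIR scheme, to which Theorem \ref{th:uniform} applies.

\subsection{The Integer Filling Problem}

A \emph{$j$-fill of size $L$} is a family of integers $w_S\in\Gc_{|S|,j}$, indexed by the sets $S\subseteq[N]$ with $|S|\in\{\lfloor t\rfloor,\lceil t\rceil\}$, such that
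\begin{equation}
\label{eq:fill}
\sum_Sw_S=L,\qquad\sum_{S\ni n}w_S=\mu[n]L\quad\text{for all }n\in[N].
\end{equation}
Let $L_j$ be the least positive size of a $j$-fill, so that $L_1\leq L_2\leq\cdots\leq L_\infty$. The system (\ref{eq:fill}) has a non-negative real solution \cite{banawan,wcj}. It therefore has a rational one, and scaling shows that $L_\infty$ is finite.

\begin{lemma}
\label{lm:wrap}
For integer $t$, an $\infty$-fill of size $L$ exists if and only if $\nu(t-1)$ divides $L$.
\end{lemma}

\begin{IEEEproof}
In an $\infty$-fill, $L/(t-1)$ and all $\mu[n]L/(t-1)$ are integers, so $\nu$ divides $L/(t-1)$. For the converse we use the wrap-around rule of \cite{mcn}. List the DB indices in order, with $n$ repeated $\nu\mu[n]\leq\nu$ times, and deal the $t\nu$ entries cyclically into $\nu$ sets. Each set receives $t$ distinct indices. Give $L/\nu$ bits to each set.
\end{IEEEproof}

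\section{Minimum Message Size for Three or More Messages}
\label{sec:min}

\subsection{Homogeneous SC-PIR}

\begin{theorem}
\label{th:homo}
Let $K\geq3$, let $t\in\{2,\ldots,N\}$ and let $\mu[n]=t/N$ for all $n$. Then
\begin{equation}
L^*=L^*_{\rm lin}=\frac{(t-1)N}{\gcd(N,t)}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Here $\nu=N/\gcd(N,t)$. Achievability is known \cite{zhu}, and also follows from Lemma \ref{lm:wrap} and Theorem \ref{th:sep}(b).

Let $L$ be feasible. By Lemma \ref{lm:cap} and Theorem \ref{th:sep}(a), there is a $1$-fill of size $L$. Write $w_S=(t-1)x_S+ty_S$ with non-negative integers $x_S,y_S$. If $L\geq N(t-1)$, we are done. Otherwise $tL/N<t(t-1)$. An integer in this range has at most one representation $(t-1)x+ty$ with $x,y\geq0$, since of two distinct representations one would have $x\geq t$. Hence $\sum_{S\ni n}x_S=x$ and $\sum_{S\ni n}y_S=y$ do not depend on $n$. Summing over $n$ gives
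\[
t\sum_Sx_S=Nx,\qquad t\sum_Sy_S=Ny.
\]
So both $\sum_Sx_S$ and $\sum_Sy_S$ are multiples of $\nu$. They are not both zero, and therefore $L=(t-1)\sum_Sx_S+t\sum_Sy_S\geq\nu(t-1)$.
\end{IEEEproof}

\subsection{Heterogeneous SC-PIR Examples}
\label{sec:hetex}

Consider the storage vector
\begin{equation}
\label{eq:ex}
\bm\mu=[0.1,\ 0.2,\ 0.2,\ 0.25,\ 0.3,\ 0.4,\ 0.65,\ 0.9]
\end{equation}
of \cite{wcj}, for which $t=3$ and $\nu=20$. For $K\geq3$, every feasible size is a multiple of $20$, and $40$ is feasible. At $L=20$, DB$_4$ holds $5$ bits of each message, and $5\notin\Gc_{3,2}$. Thus $L^*=40$ for every $K\geq4$.

The minimum can change with $K$ even when $K\geq3$. Let $\bm\mu=[1,1,\frac2{11},\frac9{11}]$, so that $t=3$ and $\nu=11$. For $K=3$, the choice $w_{\{1,2,3\}}=2$, $w_{\{1,2,4\}}=9$ gives $L^*=11$. For $K\geq4$, Theorem \ref{th:uniform} excludes $L=11$, and $L^*=22$.

\subsection{General Heterogeneous SC-PIR}

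\begin{theorem}
\label{th:het}
Let $K\geq3$ and $t\geq2$, where $t$ need not be an integer.
\begin{enumerate}[(a)]
\item $L_{K-2}\leq L^*\leq L^*_{\rm lin}=L_{K-1}$.
\item If $\lfloor t\rfloor^{K-2}\geq L_\infty$, then $L^*=L^*_{\rm lin}=L_\infty$.
\item If $t$ is an integer and $K\geq3+\log_t\nu$, then $L^*=\nu(t-1)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) combines Lemma \ref{lm:cap} and Theorem \ref{th:sep}. For (b), a $(K-2)$-fill of size $L<L_\infty$ would have $w_S\leq L<|S|^{K-2}$ for every $S$. Each $w_S$ would then be a multiple of $|S|-1$, contrary to the definition of $L_\infty$. So $L_{K-2}=L_\infty$. Part (c) follows from (b) and Lemma \ref{lm:wrap}.
\end{IEEEproof}

\subsection{Approaching Capacity with Many Messages}

For integer $t$, the capacity tends to $1-1/t$ as $K$ grows. One might hope to use shorter messages by aiming only at this limit. The next theorem rules this out.

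\begin{theorem}
\label{th:asym}
Fix $N$, $L$ and $\bm\mu$ with integer $t\geq2$. If $\nu(t-1)$ divides $L$, then $L$ is feasible for every $K$. Otherwise there are $\varepsilon>0$ and $K_0$, depending on $N$, $L$ and $\bm\mu$, such that every scheme with $K\geq K_0$ has rate at most $1-1/t-\varepsilon$.
\end{theorem}

The first statement follows from Lemma \ref{lm:wrap} and Corollary \ref{co:fs}. The second is proved in Appendix \ref{app:asym}.

\section{Coding Across Sub-Messages for Two Messages}
\label{sec:two}

Theorems \ref{th:sep} and \ref{th:homo} fail for $K=2$. We give an example and then a general scheme.

\subsection{An Example}

Let $N=5$ and $t=3$ with homogeneous storage. The schemes of \cite{wcj,zhu} need $10$ bits, and we use $5$. Let the messages be $(a_1,\ldots,a_5)$ and $(b_1,\ldots,b_5)$.

\textit{Placement}: DB$_1$ and DB$_2$ store positions $\{1,2,3\}$ of both messages. DB$_3$, DB$_4$ and DB$_5$ store positions $\{1,4,5\}$, $\{2,4,5\}$ and $\{3,4,5\}$, respectively.

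\begin{table}[h]
\centering
\caption{Two grids for $N=5$, $K=2$, $t=3$. Brackets name the DB that sends each cell.}
\label{tab:grid}
\begin{tabular}{|c|c|c|}
\hline
$a_1,\,b_1$ [3]&$a_1+b_2$ [1]&$a_1+b_3$ [2]\\ \hline
$a_2+b_1$ [2]&$a_2,\,b_2$ [4]&$a_2+b_3$ [1]\\ \hline
$a_3+b_1$ [1]&$a_3+b_2$ [2]&$a_3,\,b_3$ [5]\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|c|}
\hline
$a_4+b_4$ [3]&$a_4+b_5$ [4]&$a_4$ [5]\\ \hline
$a_5+b_4$ [5]&$a_5+b_5$ [3]&$a_5$ [4]\\ \hline
$b_4$ [4]&$b_5$ [5]&empty\\ \hline
\end{tabular}
\end{table}

\textit{Delivery}: To retrieve the first message, the user downloads a uniformly random column of each grid in Table \ref{tab:grid}, choosing the two columns independently. To retrieve the second, the user downloads rows instead. No DB appears twice in a row or column. So in either case, and in each grid, a DB is asked for each of its cells with probability $1/3$, and otherwise for nothing. The expected download is $4+8/3$ bits, and the rate is the capacity $3/4$.

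The sub-message stored at $\{1,2,3\}$ has one bit, which is fewer than $t-1$. Thus \cite[Lemma 3]{zhu}, whose proof uses three distinct message indices, does not extend to $K=2$. A saving at small $K$ has also been observed for MDS coded storage \cite{zhou}.

\subsection{General Scheme}

\begin{theorem}
\label{th:two}
Let $K=2$ and let $t\geq2$ be an integer. If $L\in\Gc_{t,1}$ and $\nu\mid L$, then $L$ is feasible with a linear scheme. Conversely, every feasible $L$ satisfies $L\in\Gc_{t,1}$ and $\nu\mid2L$. Hence, if $L^\circ$ is the least positive multiple of $\nu$ in $\Gc_{t,1}$, then $L^\circ/2\leq L^*\leq L^\circ$, and $L^*=L^\circ$ when $\nu$ is odd.
\end{theorem}

For instance, homogeneous storage with $N=2t-1$ has $L^*=N$ for two messages and $L^*=N(t-1)$ for three or more.

The scheme uses a $t\times t$ grid for each block of $w\in\{t-1,t\}$ bits. Cell $(i,j)$ holds $a_i+b_j$, with two exceptions. If $w=t$, each diagonal cell holds the pair $(a_i,b_i)$. If $w=t-1$, we set $a_t=b_t=0$ and delete cell $(t,t)$. Rows and columns with index at most $w$ are called \emph{real}. These are the answers of the two-message schemes of \cite{sjlength} and \cite{tsc}. The new step is to spread the cells over more than $t$ DBs.

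\begin{lemma}
\label{lm:grid}
Let $m_1,\ldots,m_N\in\{0,\ldots,w\}$ sum to $tw$. The cells can be assigned to DBs so that no DB owns two cells in any row or column, and DB$_n$ owns cells in exactly $m_n$ real rows and exactly $m_n$ real columns.
\end{lemma}

The proof is in Appendix \ref{app:grid}.

\begin{IEEEproof}[Proof of Theorem \ref{th:two}]
If $L$ is feasible, Lemma \ref{lm:cap} shows that every $2\mu[n]L$ is an integer, and Theorem \ref{th:uniform} gives $L\in\Gc_{t,1}$.

For achievability, split the $L$ positions into blocks of sizes $w_f\in\{t-1,t\}$. The matrix with entries $\mu[n]w_f\in[0,w_f]$ has integer row sums $\mu[n]L$ and integer column sums $tw_f$. By integrality of network flows, there is an integer matrix $(m_{n,f})$ with the same bounds and sums. Apply Lemma \ref{lm:grid} to each block, and let each DB store the bits that occur in its cells. Then DB$_n$ stores $\mu[n]L$ bits of each message.

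In each block, independently, the user downloads a uniformly random column to get the first message, or a uniformly random row to get the second. Column $j$ reveals $b_j$ and then every $a_i$, and rows behave symmetrically. For either message, a DB is asked for at most one cell of the block, and for each of its cells with probability $1/t$. So the scheme is private. The expected download of a block is $t+1$ if $w_f=t$ and $t-1/t$ if $w_f=t-1$. Both equal $w_fd_2(t)$.
\end{IEEEproof}

\section{Decentralized Placement}
\label{sec:dec}

We now turn to the second question of \cite{wcj}, in the model of \cite{wei}. A data center DB$_0$ stores everything. Each of $N$ further DBs independently draws a set of at most $\mu_0KL$ bits from a common distribution. The user queries all $N+1$ nodes, with a scheme that may depend on the sets drawn. The optimal expected value of $D/L$ is $g(\mu_0)$ \cite{wei}, where
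\begin{equation}
g(p)\triangleq\sum_{i=0}^N\binom Nip^i(1-p)^{N-i}d_K(i+1).
\end{equation}
Let $L^*_{\rm dec}$ be the least $L$ at which zero-error schemes attain this value exactly, and let $\Lambda_N=\operatorname{lcm}(1,\ldots,N)$.

\begin{theorem}
\label{th:dec}
Let $N\geq2$, $K\geq3$, and $\mu_0=u/v\in(0,1)$ in lowest terms. Then
\begin{equation}
\min\left\{\frac{\Lambda_N}{\min\{\mu_0,1-\mu_0\}},\ \Big(\frac N2\Big)^{K-2}\right\}\leq L^*_{\rm dec}\leq v\min\big\{\Lambda_N,\ (N+1)^K\big\}.
\end{equation}
The upper bound is attained by a placement with $v$ sub-messages per message.
\end{theorem}

\begin{IEEEproof}
Let $w=\min\{\Lambda_N,(N+1)^K\}$. By (\ref{eq:member}), $w\in\Gc_{s,K-1}$ for $2\leq s\leq N+1$. Split each message into $v$ sub-messages of $w$ bits. Each DB picks $u$ of the $v$ indices uniformly at random and stores those sub-messages of all messages. Every outcome is $(K-1)$-admissible and so has a tight scheme. The expected cost is $\E B=Lg(\mu_0)$.

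For the lower bound, let $p_b$ be the probability that a DB stores bit $b$. Then $\E D\geq\E B=\frac1K\sum_bg(p_b)$, and the average of the $p_b$ is at most $\mu_0$. The first two derivatives of $g$ are positive multiples of averages of the first and second differences of $d_K$. So $g$ is strictly decreasing and strictly convex. Thus $\E D=Lg(\mu_0)$ forces $p_b=\mu_0$ for every $b$, and it forces every outcome of positive probability to have a tight scheme. Also, every set that can be drawn has exactly $\mu_0KL$ bits.

Since $0<p_b<1$, two sets $C,C'$ can be drawn such that $C\setminus C'$ contains $\delta\geq1$ bits of $W_1$. We apply Theorem \ref{th:sep}(a) to several outcomes. The outcome in which all DBs draw $C$ shows that $C$ has $\mu_0L\in\Gc_{N+1,K-2}$ bits of each message. The same holds for $C'$, so $\delta\leq\min\{\mu_0,1-\mu_0\}L$. For $1\leq i<N$, the outcome in which $i$ DBs draw $C$ and the others draw $C'$ shows that
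\[
\delta\in\Gc_{i+1,K-2},\qquad\mu_0L-\delta\in\Gc_{N+1,K-2}.
\]
If $L<(N/2)^{K-2}$, these conditions imply that every integer in $(N/2,N]$ divides $\delta$. Each integer in $[N]$ divides one of them, so $\delta\geq\Lambda_N$.
\end{IEEEproof}

The prime number theorem gives $\ln\Lambda_N\sim N$. Hence $\ln L^*_{\rm dec}=(1+o(1))\min\{N,K\ln N\}$ for fixed $\mu_0$ as $N,K\to\infty$. For $\mu_0=1/v$, $N\geq3$ and sufficiently large $K$, the two bounds coincide and $L^*_{\rm dec}=v\Lambda_N$.

\section{Discussion}
\label{sec:disc}

The architecture of \cite{wcj} was proposed as a convenient way to design schemes. Theorem \ref{th:sep} shows that for $K\geq3$, no capacity-achieving linear scheme has shorter messages than the best scheme of this form. In the cases of Theorems \ref{th:homo} and \ref{th:het}(b), no nonlinear scheme does either. With two messages, the sum $a_i+b_j$ can join different sub-messages, because it involves only one of them once either message is known. This is the source of the saving in Section \ref{sec:two}.

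The number of sub-messages and the number of bits can behave very differently. Decentralized placement needs only $v$ sub-messages. However, a sub-message may end up at any number of DBs, and its length must suit all of these numbers at once. For large $K$, this makes the message size exponential in $N$, while the size in Theorem \ref{th:homo} is below $N^2$.

Three cases are not settled here. First, when $K\geq3$ is below the threshold of Theorem \ref{th:het}(b), and the storage is heterogeneous or $t$ is not an integer, our bounds $L_{K-2}$ and $L_{K-1}$ for nonlinear schemes may differ. For (\ref{eq:ex}) with $K=3$, for example, $L^*_{\rm lin}=40$ and $L^*\in\{20,40\}$. Second, for $K=2$, a factor of two remains when $\nu$ is even, and we have not treated non-integer $t$. Third, the gap $\varepsilon$ in Theorem \ref{th:asym} comes from a compactness argument. We do not determine the best rate at a size that is not feasible, and a small loss in rate may allow much shorter messages.

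\section{Conclusion}
\label{sec:concl}

We showed that for $K\geq3$, meeting the capacity of SC-PIR with zero error imposes arithmetic conditions on every replicated sub-message, whatever the answer functions are. For $t\geq2$, these conditions give the exact minimum message size for homogeneous storage with integer $t$, for all rational storage vectors when $K$ is large enough, and for linear schemes at every $K\geq3$. For two messages and integer $t$, coding across sub-messages can shorten the messages by a factor of up to $t-1$. For decentralized placement with many messages, exact capacity requires exponentially long messages.

\appendices

\section{Proof of Lemma \ref{lm:tight}}
\label{app:tight}

We use induction on $K$. Suppose that $W_\theta$ is retrieved. The tuple $Q$ is independent of the messages, and $A_n$ depends on it only through $Q_n$. So $H(A_n\mid Q,Y)=H(A_n\mid Q_n,Y)$ for any set $Y$ of message bits, and by privacy this number does not depend on $\theta$. By correctness,
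\begin{equation}
\label{eq:first}
D\geq H(A\mid Q)=\sum_Sw_{\theta,S}+H(A\mid Q,W_\theta),
\end{equation}
with equality exactly when (P1) holds. This proves the lemma for $K=1$.

Let $K\geq2$ and $f(T)=H(A\mid Q,Y_{\theta,T})$. For $n\in T$, knowing $Y_{\theta,T\setminus\{n\}}$ is the same as knowing $(Y_{\theta,T},Z_n)$. Therefore
\begin{align*}
f(T)-f(T\setminus\{n\})&=I(A;Z_n\mid Q,Y_{\theta,T})\\
&=H(A_n\mid Q,Y_{\theta,T})+I(A;Z_n\mid A_n,Q,Y_{\theta,T}).
\end{align*}
For $n\notin T$, the answer $A_n$ is determined by $(Q,Y_{\theta,T})$. So the first terms on the right sum over $n\in T$ to $D(\bar\theta,\sub T)$. Moreover,
\[
\sum_{n\in T}\big[p_\theta(T)-p_\theta(T\setminus\{n\})\big]=B(\bar\theta,\sub T),
\]
since each $S$ is counted $|S|$ times. (This is the recursion for the potential of Hart and Mas-Colell \cite{hm}.) Hence $h_\theta=f-p_\theta$ satisfies $h_\theta(\emptyset)=0$ and
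\begin{equation}
\label{eq:rec}
|T|\,h_\theta(T)=\sum_{n\in T}h_\theta(T\setminus\{n\})+e_\theta(T),
\end{equation}
where
\[
e_\theta(T)=\Delta(\bar\theta,\sub T)+\sum_{n\in T}I(A;Z_n\mid A_n,Q,Y_{\theta,T}).
\]
By the induction hypothesis, every term of $e_\theta(T)$ is non-negative. So (\ref{eq:rec}) gives $h_\theta\geq0$. Applying (\ref{eq:rec}) along a chain of sets from $T$ to $[N]$ gives $h_\theta([N])\geq h_\theta(T)/N!$ and $h_\theta([N])\geq e_\theta(T)/N!$.

Now average (\ref{eq:first}) over $\theta$. Since $d_K(s)=1+d_{K-1}(s)/s$, the average of $\sum_Sw_{\theta,S}+p_\theta([N])$ is $B$. We obtain
\[
D-B\geq\frac1K\sum_\theta h_\theta([N]).
\]
This proves $D\geq B$ and (\ref{eq:stable}). If $D=B$, then (\ref{eq:first}) is an equality and all $h_\theta(T)$ and $e_\theta(T)$ vanish. These are (P1)--(P4).

\section{Proof of Theorem \ref{th:uniform}}
\label{app:uniform}

We use induction on $K$. For $K=1$ and a fixed query tuple, $A$ is a one-to-one function of $W_1$, so it is uniform on its support. Its coordinates are independent by (P1), so each of them is uniform. The condition $L\in\Gc_{t,0}$ is vacuous.

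Let $K\geq2$. By (P2) with $T=[N]$, freezing any one message to any value leaves a tight scheme. The induction hypothesis and (P1) then give two facts.
\begin{enumerate}[(i)]
\item For every query and every $k$, the answer $A_n$ is uniform on its conditional support given any value of $W_k$.
\item Under a tuple for $\theta$, the answers are independent given any value of $W_k$, for $k\neq\theta$.
\end{enumerate}

\subsection{The Interference Is Uniform}

Fix $\theta$. For each $t$-set $S$, let $X_S=(W_{k,S})_{k\neq\theta}$. Let $X$ be the collection of all $X_S$, and let $X_{-S}$ be the same collection without $X_S$. Only $t$-sets carry bits, so $p_\theta([N])=\sum_Sp_\theta(S)$. By (P3),
\[
H(A\mid Q,W_\theta)=\sum_SH(A\mid Q,W_\theta,X_{-S}).
\]
Subtracting this from $H(X)=\sum_SH(X_S)$ gives
\[
H(X\mid A,Q,W_\theta)=\sum_SH(X_S\mid X_{-S},A,Q,W_\theta).
\]
This is the equality case of Han's inequality \cite{han}. Expanding the left side by the chain rule, with any chosen $X_S$ first, shows that $X_S$ is independent of $X_{-S}$ given $(A,Q,W_\theta)$. So the $X_S$ are conditionally independent.

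Now fix a tuple for $\theta$ and a value $a$ of $W_\theta$, and write $P_a$ for the conditional probability. For each $y$ in the support of $A$, the event $\{A=y\}$ is therefore a product $\bigcap_S\{X_S\in E_S\}$. Let $\lambda_S=P_a(X_S\in E_S)$, so that $P_a(A=y)=\prod_S\lambda_S$. For a value $z$ of $Z_n$ that is compatible with $y$, (P4) with $T=[N]$ gives
\[
P_a(A=y\mid A_n=y_n)=P_a(A=y\mid Z_n=z)=\prod_{S\not\ni n}\lambda_S.
\]
Hence $P_a(A_n=y_n)=\prod_{S\ni n}\lambda_S$. Each $S$ has $t$ elements, so
\[
\prod_nP_a(A_n=y_n)=P_a(A=y)^t.
\]
By (i), the left side does not depend on $y$. Thus $A$ is uniform given $W_\theta=a$, say on $2^{r(a)}$ values. Its level sets split a set of bit strings into equal parts, and the size of that set is a power of two. So $r(a)$ is an integer. We also obtain
\begin{equation}
\label{eq:tr}
\sum_nH(A_n\mid W_\theta=a)=t\,r(a).
\end{equation}

\subsection{The Answers Are Uniform}

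Keep the tuple fixed. Let $\ell_n=-\log_2P_n(A_n)$, where $P_n$ is the distribution of the answer to the query $q_n$. The answers are independent and determine $W_\theta$, so
\begin{equation}
\label{eq:density}
\sum_n\ell_n=L+r(W_\theta).
\end{equation}
Let $k\neq\theta$. Using (P1), then the independence of the messages, and then (ii), we get
\begin{equation}
\label{eq:var}
\sum_n\Var\ell_n=\Var r(W_\theta)=\E\Var\big(r(W_\theta)\mid W_k\big)=\sum_n\E\Var(\ell_n\mid W_k).
\end{equation}
By the law of total variance, $\E[\ell_n\mid W_k]$ is constant for every $n$ and every $k\neq\theta$.

This conclusion concerns the query $q_n$ alone. By privacy, $q_n$ also occurs in a tuple for some $\theta'\neq\theta$. The same argument for that tuple shows that $\E[\ell_n\mid W_\theta]$ is constant as well. Taking the expectation of (\ref{eq:density}) given $W_\theta$ now shows that $r(W_\theta)$ is a constant $r$. By (\ref{eq:var}), each $\ell_n$ is constant, so each answer is uniform.

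\subsection{The Message Size}

For each tuple, (\ref{eq:density}) and (\ref{eq:tr}) give $L+r=\sum_nH(A_n)\geq tr$. Let $j=L\bmod(t-1)$. Since $r$ is an integer, $(t-1)r\leq L-j$. The average of $r$ over the tuples is
\[
D-L=\frac{L(1-t^{1-K})}{t-1}.
\]
Hence $L\geq jt^{K-1}$, and $L\in\Gc_{t,K-1}$ by (\ref{eq:member}).

\section{Proof of Theorem \ref{th:sep}}
\label{app:sep}

Suppose that the placement is $(K-1)$-admissible. Following \cite{wcj}, run an independent scheme from Corollary \ref{co:fs} on each $S$ with $|S|\geq2$, and download every bit that is stored only once. The result is linear and has cost $B$.

For necessity, take a tight scheme and a set $S$ of size $s\geq2$. In part (a), let $\Kc=\bar\theta$ for an arbitrary $\theta$. In part (b), let $\Kc=[K]$. In both cases $m=|\Kc|\geq2$. We show that the lengths $w_{k,S}$, $k\in\Kc$, have a common value in $\Gc_{s,m-1}$. This suffices, since for $K\geq3$ any two indices lie in some $\bar\theta$.

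\subsection{Tightness Below $S$}

We first show that
\begin{equation}
\label{eq:principal}
\Delta(\Kc,\sub T)=0\quad\text{for all }T\subseteq[N].
\end{equation}
In part (a), this is (P2). In part (b), let $Y=Y([K],\sub T)$ and fix a tuple for some $\theta$. Let $R_n$ be the space spanned by the linear forms that DB$_n$ returns. Linear answers are independent given a set $J$ of message bits exactly when the following holds: if $\rho_n\in R_n$ and $\sum_n\rho_n$ involves only bits of $J$, then so does each $\rho_n$. For each $k\neq\theta$, (P2) and (P1) show that this holds for $J=(Y,W_k)$. There are at least two such $k$, and the corresponding sets $J$ intersect in $Y$. So it holds for $J=Y$. By correctness and (P3),
\[
D([K],\sub T)=H(A\mid Q,Y)=\sum_{S'\in\sub T}w_{\theta,S'}+p_\theta(T).
\]
Averaging over $\theta$ gives (\ref{eq:principal}).

Next, the function $\Fc\mapsto\Delta(\Kc,\Fc)$ is submodular. Indeed,
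\[
H\big(A_n\mid Q_n,Y(\Kc,\Fc)\big)=H\big(A_n,Y(\Kc,\Fc)\mid Q_n\big)-H\big(Y(\Kc,\Fc)\big),
\]
where the first term is submodular in $\Fc$, and both the second term and $B(\Kc,\Fc)$ are modular. Since $\Delta\geq0$, its zeros are closed under union. The family $\Fc=\sub S\setminus\{S\}$ is the union of the families $\sub{S\setminus\{n\}}$, $n\in S$. Therefore
\begin{equation}
\label{eq:both}
\Delta(\Kc,\sub S)=\Delta(\Kc,\Fc)=0.
\end{equation}

\subsection{Removing the Other Sub-Messages}

From now on, let $Y=Y(\Kc,\sub S)$ and fix its value. The remaining bits are $V=(W_{k,S})_{k\in\Kc}$ and $X=(W_{k,S'})_{k\in\Kc,\,S'\in\Fc}$. DBs outside $S$ give constant answers. For $n\in S$ and a query $q_n$, let $\Pi_n$ be the conditional distribution of $V$ given the observed answer $A_n$. It is a function of $A_n$, and hence of $(V,X)$. We claim that it is a function of $V$ alone.

In part (a), use privacy to extend $q_n$ to a tuple for the omitted index $\theta$. Every DB in $S$ stores $V$. So (P4) with $T=S$ shows that each $\Pi_{n'}$, $n'\in S$, equals the conditional distribution of $V$ given all of $A$. In particular, they all equal $\Pi_n$. Changing the bits of $X$ that belong to one set $S'\subsetneq S$ does not change the answer of a DB $n'\in S\setminus S'$. It therefore does not change $\Pi_{n'}=\Pi_n$. Any two values of $X$ are joined by such changes, which proves the claim.

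In part (b), $A_n=MV+M'X+c$ for some matrices $M,M'$ and a constant $c$. Then $\Pi_n$ is uniform on the coset $V+\{v:Mv\in\operatorname{im}M'\}$, and the claim is immediate.

\subsection{The Extracted FS-PIR Scheme}

Keep the original queries, and let each DB $n\in S$ answer with $\Pi_n$. This is a private scheme on the data $V$, with full storage at $s$ DBs.

To check correctness, fix a tuple for $k\in\Kc$. Freezing $(Y,V)=Y(\Kc,\Fc)$ leaves a tight scheme, by (\ref{eq:both}). So by (P1), the original answers are independent given $V$. Since $V$ is uniform, Bayes' rule gives
\[
\Pr(V=v\mid A)\ \propto\ \prod_{n\in S}\Pi_n(v).
\]
The new answers thus determine the conditional distribution of $V$ given $A$. Under that distribution, $W_{k,S}$ takes its true value with probability one. So the user decodes it without error.

Given $(Q_n,Y)$, the variable $\Pi_n$ is a function of $A_n$ and also a function of $V$. The cost of the new scheme, averaged over $Y$, is therefore
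\begin{align*}
\sum_{n\in S}H(\Pi_n\mid Q_n,Y)&\leq\sum_nI(A_n;V\mid Q_n,Y)\\
&=D(\Kc,\sub S)-D(\Kc,\Fc)=B(\Kc,\{S\}),
\end{align*}
where the last step uses (\ref{eq:both}). By Lemma \ref{lm:tight}, the new scheme is tight for every value of $Y$.

Apply (P1) and (P3) to this scheme. For every $k\in\Kc$, its cost equals
\[
w_{k,S}+\gamma\sum_{k'\in\Kc\setminus\{k\}}w_{k',S},\qquad\gamma=\frac{d_{m-1}(s)}{s(m-1)}<1.
\]
Hence all $w_{k,S}$, $k\in\Kc$, are equal. By Theorem \ref{th:uniform}, their common value lies in $\Gc_{s,m-1}$.

\section{Proof of Theorem \ref{th:asym}}
\label{app:asym}

We begin with full storage.

\begin{lemma}
\label{lm:limit}
Fix integers $t\geq2$ and $w\geq0$. Suppose that a sequence of FS-PIR schemes on $t$ DBs has $m\to\infty$ messages of $w$ bits and cost $D\leq wt/(t-1)+o(1)$. Then $t-1$ divides $w$.
\end{lemma}

\begin{IEEEproof}
The messages are independent, so $\sum_kI(A_n;W_k\mid Q_n)\leq H(A_n\mid Q_n)$. Hence some message $V=W_\theta$ has $\eta=\sum_nI(A_n;V\mid Q_n)\leq D/m=o(1)$. Retrieve this message and put $\tau=D-H(A\mid Q)\geq0$. Since $H(A\mid Q,V)=D-\tau-w$,
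\[
t\tau+\sum_nH(A\mid Q,V,A_n)=(t-1)D-tw+\eta\leq o(1).
\]
So in each scheme we can fix a tuple for which the non-negative quantities
\[
\sum_nH(A_n)-H(A),\qquad\sum_nI(A_n;V),\qquad\sum_nH(A\mid V,A_n)
\]
are all $o(1)$. By Pinsker's inequality, $A$ is within $o(1)$ in total variation of the product of its marginals, and so is each pair $(A_n,V)$. Also, $A$ can be guessed from any $(V,A_n)$ with error probability $o(1)$.

For $n'\neq n$, the answer $A_n$ therefore lies, with probability $1-o(1)$, in a list of at most $2^w$ values determined by $A_{n'}$. By near independence, some fixed list has the same property. After relabeling, each $A_n$ lies in $[2^w]$ with probability $1-o(1)$. So the distribution of $(V,A)$ converges in total variation along a subsequence.

In the limit, the $A_n$ are independent, each $A_n$ is independent of $V$, $A$ determines $V$, and each pair $(V,A_n)$ determines $A$. Let $c_n$ be the support size of $A_n$. Given $A_n$, the $2^w$ values of $V$ are in bijection with the values of the other answers. Hence $\prod_{n'\neq n}c_{n'}=2^w$ for every $n$. All $c_n$ then equal one integer $c$ with $c^{t-1}=2^w$, so $t-1$ divides $w$.
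\end{IEEEproof}

Suppose now that the $\varepsilon$ and $K_0$ of Theorem \ref{th:asym} do not exist. Then there are SC-PIR schemes with $K\to\infty$ and $D\leq Lt/(t-1)+o(1)$. Pass to a subsequence along which, for each $S$ and each $w\in\{0,\ldots,L\}$, the fraction of messages with $w_{k,S}=w$ converges. Then $\bar w_S=\frac1K\sum_kw_{k,S}$ converges to some $w_S$, and
\begin{equation}
\label{eq:limfill}
\sum_Sw_S=L,\qquad\sum_{S\ni n}w_S\leq\mu[n]L.
\end{equation}
We have
\[
B-Ld_K(t)=\sum_{i=0}^{K-1}\Big(\sum_S\bar w_S|S|^{-i}-Lt^{-i}\Big),
\]
and each bracket is non-negative by Jensen's inequality. Since $B\leq D$, it follows that $D-B\to0$ and that the bracket with $i=1$ tends to zero. By strict convexity, $w_S=0$ unless $|S|=t$. Summing over $n$ now shows that the inequalities in (\ref{eq:limfill}) are equalities. The $t$-sets contribute $Lt/(t-1)-o(1)$ to $B$, so all other sets contribute $o(1)$.

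Fix a $t$-set $S$. By (\ref{eq:stable}), each scheme has an index $\theta$ with $\Delta(\bar\theta,\sub S)=o(1)$. Hence
\[
D(\bar\theta,\sub S)\leq\frac K{K-1}B([K],\sub S)+o(1)=\frac{w_St}{t-1}+o(1).
\]
Let $w$ be the largest length whose limiting fraction at $S$ is positive, so that $w_S\leq w$. Freeze all bits except the sub-messages $W_{k,S}$ with $k\neq\theta$ and $w_{k,S}=w$. Conditioning does not increase entropy. So some frozen value gives an FS-PIR scheme on $S$ with $m\to\infty$ messages of $w$ bits and cost at most $w_St/(t-1)+o(1)$. By Lemma \ref{lm:tight}, this cost is at least $wd_m(t)$, which forces $w_S=w$. Lemma \ref{lm:limit} now shows that $t-1$ divides $w_S$.

Thus $(w_S)$ is an $\infty$-fill of size $L$, and $\nu(t-1)$ divides $L$ by Lemma \ref{lm:wrap}.

\section{Proof of Lemma \ref{lm:grid}}
\label{app:grid}

We use a standard exchange argument for almost regular partitions; compare Baranyai's theorem \cite{baranyai}. Call a cell \emph{inner} if its row and its column are both real. We first prescribe how many cells of each kind a DB owns.

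If $w=t$, give $m_n$ cells to DB$_n$. If $w=t-1$, at least $t$ of the $m_n$ are positive, and we choose $t-1$ such DBs. Each chosen DB gets one cell of row $t$, one cell of column $t$, and $m_n-1$ inner cells. Every other DB gets $m_n$ inner cells. The inner cells then total $t(t-1)-(t-1)=w^2$, as required. In both cases, DB$_n$ owns $m_n$ cells in real rows and $m_n$ cells in real columns.

Among the assignments with these counts, choose one that minimizes the sum, over all DBs and all real rows and columns, of the squared number of cells that the DB owns in that row or column. Suppose that DB$_n$ owns at least two cells in a real row $i$. Since $m_n\leq w$, it owns none in some real row $i'$.

For each column $j$, draw an arc from the owner of $(i,j)$ to the owner of $(i',j)$. The out-degree of $n$ exceeds its in-degree. No arc leaves the set of DBs reachable from $n$, so this set contains a DB $n'$ whose in-degree exceeds its out-degree. Along a simple directed path from $n$ to $n'$, exchange the owners of the two cells of each arc.

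This preserves the prescribed counts, all column counts, and the row counts of the intermediate DBs. DB$_n$ moves one cell from row $i$ to row $i'$, which lowers the sum by at least $2$. DB$_{n'}$ moves one cell from row $i'$ to row $i$, where it owned fewer, and this does not raise the sum. This contradicts minimality. The same argument applies to the real columns. When $w=t-1$, row $t$ and column $t$ have no repeated owner by the prescribed counts. This proves the lemma.

\end{document}
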